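# Stability and instability of composable entropies: A trichotomy for Lesche's criterion

Claude

*Autonomous unpublished manuscript*

Abe showed that the Tsallis entropy is stable in Lesche's sense, while the Rényi and normalized Tsallis entropies are not. Here the comparison is extended to all continuous, symmetric, expansible, nonnegative entropies that vanish at certainty, are maximal at equiprobability, and obey a strictly increasing composition law. Neither trace form nor differentiability is assumed. We prove that the stable ones fall into exactly three classes. Their maximum over $W$ states is bounded, or lies between two positive powers of $\ln W$, or lies between two positive powers of $W$. The second class contains only functions of the Shannon entropy. For entropies that do not decrease under mixing, we obtain a complete explicit list. We also find all stable entropies of the family whose constrained maximizers are the $q$-exponential distributions.

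## I. INTRODUCTION

A maximum-entropy distribution does not identify the entropy that produced it. The standard example is the $q$-exponential distribution

$$p_i\propto[1-(1-q)\lambda Q_i]_+^{1/(1-q)}\qquad(i=1,\dots,W;\ q>0,\ q\ne1).\tag{1}$$

It arises when the mean of $Q$ in the escort distribution $P_i=p_i^q/\sum_jp_j^q$ is fixed and one maximizes any increasing function of the Rényi entropy

$$H_q[p]=\frac1{1-q}\ln\sum_ip_i^q.\tag{2}$$

We write $H_0$, $H_1$ and $H_\infty$ for the usual limits, so that $H_1$ is the Shannon entropy.

To distinguish between such functions, Abe [1] used Lesche's criterion [2]: a small change of the distribution must change the entropy by a small fraction of its maximum, uniformly in $W$. Lesche had shown that $H_1$ is stable and $H_q$ is not. Abe proved that the Tsallis entropy is stable for every $q>0$ and that the normalized Tsallis entropy is unstable for $q\neq1$. The Rényi, Tsallis and normalized Tsallis entropies satisfy

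$$S[p\otimes r]=S[p]+S[r]+\tau S[p]S[r]\tag{3}$$

with $\tau=0$, $1-q$ and $q-1$, respectively. Abe closed by asking whether the Tsallis entropy is unique; see also Ref. [3].

Later work has sharpened the estimates for particular entropies, up to optimal continuity bounds [4–6] and their conditional quantum versions [7]. For entropies of trace form, $\sum_if(p_i)$, general stability criteria are available [8,9]. Under mild regularity assumptions, however, the only composable entropies of trace form are those of the Tsallis family [10]. Outside trace form, the closest result that we know is Rastegin's [11]. He proved that $[(\sum_ip_i^q)^s-1]/[(1-q)s]$ is stable for $q>1$, $s\ge1$ and unstable for $s<0$. Tempesta [12] posed as an open problem the stability of his $Z$-entropies, which are more general functions of $H_q$.

In this paper both the entropy and its composition law are left unspecified, subject only to the axioms in Sec. II. Theorem 1 shows that stability allows exactly three types of composition law, and that every stable entropy is a reparametrization of a stable solution of Eq. (3). Theorem 2 makes the list explicit for entropies that do not decrease under mixing. Theorem 3 treats the entropies maximized by Eq. (1). It contains the three verdicts of Ref. [1], and it settles Tempesta's problem for all continuous strictly increasing functions of $H_q$ that vanish at zero.

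Section II gives the definitions and statements. Section III proves instability outside the three classes, and Sec. IV proves stability inside them. Section V deals with the $q$-exponential distributions, and Sec. VI concludes.

## II. COMPOSABILITY AND STABILITY

Let $\Delta_W$ be the set of distributions on $W$ states, and let $u_W$ be the uniform one. Distributions are padded with zeros when necessary, so $u_1=(1,0,\dots,0)$. A *composable entropy* is a function $S\not\equiv0$ on $\bigcup_W\Delta_W$ with the following properties.

1. $S$ is continuous on each $\Delta_W$. It is unchanged by permuting the states or adding states of zero probability.
2. $0=S[u_1]\le S[p]\le S[u_W]$ for $p\in\Delta_W$.
3. $S[p\otimes r]=\Phi(S[p],S[r])$, where $\Phi$ is strictly increasing in each argument on the range of $S$.

Every such entropy has the form

$$S=G(H),\tag{4}$$

where $G$ is continuous and strictly increasing on $[0,\infty)$, $G(0)=0$, and $H$ has property 1 together with

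$$H[p\otimes r]=H[p]+H[r],\qquad 0\le H[p]\le H[u_W]=\ln W\quad(p\in\Delta_W).\tag{5}$$

To see this, note that the range of $S$ is an interval, on which $\Phi$ is associative and commutative with neutral element $0$. The interval has no largest element, since $\Phi(x,y)>x$ for $y>0$. The increasing map $\Phi(\cdot,S[r])$ sends $[0,S[u_W]]$ onto the interval $\{S[p\otimes r]:p\in\Delta_W\}$, so it is continuous. By monotonicity, $\Phi$ is jointly continuous.

Aczél's theorem [13] states that a continuous associative operation on an interval, strictly increasing in each argument, equals $f^{-1}(f(x)+f(y))$ for a continuous strictly monotone $f$. Here $f(0)=0$, and we may take $f$ increasing, with range $[0,\infty)$. The sequence $f(S[u_W])$ is nondecreasing and additive under multiplication of the indices. Comparing $W^n$ with powers of $2$ shows that it is a positive multiple of $\ln W$. After rescaling $f$, we put $H=f(S)$ and $G=f^{-1}$.

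The entropy is *stable* if

$$\omega(\delta)=\sup_{W\ge2}\ \sup_{\substack{p,p'\in\Delta_W\\ \|p-p'\|_1\le\delta}}\frac{|S[p]-S[p']|}{G(\ln W)}\longrightarrow0\qquad(\delta\to0).\tag{6}$$

Each $\Delta_W$ is compact. Hence, to reach a given tolerance, it suffices to treat all sufficiently large $W$.

Call a strictly increasing function $g$ on $[1,\infty)$ *roughly linear* if it is uniformly continuous and $\liminf_{x\to\infty}[g(x+\ell)-g(x)]>0$ for some $\ell>0$. Summing increments then gives constants $c,K>0$ such that

$$cy-K\le g(x+y)-g(x)\le K(y+1)\qquad(x\ge1,\ y\ge0).\tag{7}$$

**Theorem 1.** *A composable entropy $S=G(H)$ is stable if and only if one of the following holds.*

* *(A) $G$ is bounded, and the entropy $1-e^{-H}$ is stable.*
* *(B) $\ln G(e^x)$ is roughly linear, and $H=H_1$.*
* *(C) $\ln G(x)$ is roughly linear, and the entropy $e^H-1$ is stable.*

By Eq. (7), for large $W$ the maximum $S[u_W]$ lies between two positive powers of $\ln W$ in case (B), and between two positive powers of $W$ in case (C). Thus no stable composable entropy has a maximum growing like $\ln\ln W$ or like $\exp\sqrt{\ln W}$.

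An entropy is *Schur concave* if it does not decrease under mixing, that is, under doubly stochastic maps. This holds for every concave symmetric entropy and for every increasing function of a Rényi entropy. We use the following known theorem [14,15], in the form of Proposition II.4 of Ref. [16]. If $H$ is nonnegative, additive, Schur concave, invariant under relabeling and adding null states, and $H[u_2]=\ln2$, then

$$H=\int_{[0,\infty]}H_\alpha\,d\mu(\alpha)\tag{8}$$

for a probability measure $\mu$. The next theorem therefore covers all Schur-concave composable entropies.

**Theorem 2.** *Let $H$ be given by Eq. (8). Then $1-e^{-H}$ is stable if and only if $\mu((1,\infty])=1$ and*

$$\int\frac{d\mu(\alpha)}{|\alpha-1|}<\infty.\tag{9}$$

*Likewise, $e^H-1$ is stable if and only if $\mu((0,1))=1$ and Eq. (9) holds.*

We say that $S$ *has $q$-exponential maximizers* if, for all $W$, $Q$ and $\lambda$, every strictly positive distribution of the form (1) maximizes $S$ among the distributions with the same escort mean of $Q$.

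**Theorem 3.** *Let $q>0$, $q\ne1$. A composable entropy has $q$-exponential maximizers if and only if $H=H_q$. For $q>1$, the entropy $G(H_q)$ is stable if and only if $G$ is bounded. For $q<1$, it is stable if and only if $\ln G$ is roughly linear.*

Two reformulations will be useful. First, the maximum of $1-e^{-H}$ lies in $[1/2,1]$. Its stability therefore means that $e^{-H}$ has a modulus of continuity independent of $W$. If $G$ is bounded, then $z\mapsto G(-\ln z)$ extends to a homeomorphism of $[0,1]$ onto $[0,G(\infty)]$, and $G(\ln2)\le G(\ln W)\le G(\infty)$. So $S$ is stable exactly when $1-e^{-H}$ is. This proves Theorem 1 for bounded $G$.

Second, put $D[p]=\ln W-H[p]\ge0$ for $p\in\Delta_W$. The normalized change of $e^H-1$ is $\frac W{W-1}|e^{-D[p]}-e^{-D[p']}|$. Hence $e^H-1$ is stable if and only if, for all $\Lambda,\eta>0$, there is a $\delta>0$ independent of $W$ such that

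$$D[p]\le\Lambda,\quad\|p-p'\|_1\le\delta\quad\Longrightarrow\quad D[p']\le D[p]+\eta.\tag{10}$$

Indeed, Eq. (10) gives $|e^{-D[p]}-e^{-D[p']}|\le\max\{e^{-\Lambda},\eta\}$ for all pairs within distance $\delta$. A pair violating Eq. (10) has a difference of at least $e^{-\Lambda}(1-e^{-\eta})$.

## III. INSTABILITY OUTSIDE THE THREE CLASSES

In subsections a–e, we assume that $S$ is stable and write $g=\ln G$. Taking the product with $u_M$ preserves distances. Therefore, for $p,p'\in\Delta_W$ and every integer $M\ge1$,

$$\big|G(\ln M+H[p])-G(\ln M+H[p'])\big|\le\omega(\|p-p'\|_1)\,G(\ln M+\ln W).\tag{11}$$

We shall also use the test distributions of Refs. [1,2],

$$\pi_{t,W}=\Big(1-t,\frac tW,\dots,\frac tW\Big)\in\Delta_{W+1}\qquad(0<t<1).\tag{12}$$

### a. Uniform continuity of $g$

Fix $\eta>0$, and put $N=\lfloor e^x\rfloor$ and $W=\lceil e^{x+\eta}\rceil$. For large $x$, we have $\|u_N-u_W\|_1=2(1-N/W)\le4\eta$. Hence

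$$G(x)\ge G(\ln N)\ge[1-\omega(4\eta)]\,G(x+\eta).\tag{13}$$

Since $\omega(4\eta)\to0$ as $\eta\to0$, and $g$ is continuous and increasing, $g$ is uniformly continuous on $[1,\infty)$.

### b. Exclusion of slow growth

We show that $G$ cannot be both unbounded and *slowly varying*. The latter means that $G(kx)/G(x)\to1$ as $x\to\infty$, for every $k>0$.

Suppose that it is both. Fix $t$ with $\omega(2t)\le1/4$, and then fix $n$ with $\omega(2(1-t)^n)\le1/4$. Put $h_W=H[\pi_{t,W}]$. Comparison of $\pi_{t,W}$ with $u_1$ gives

$$G(h_W)\le\tfrac14G(\ln(W+1))=[\tfrac14+o(1)]\,G(\ln W).\tag{14}$$

Now replace the entry of $\pi_{t,W}^{\otimes n}$ indexed by $(1,\dots,1)$ by zero, and renormalize. This moves the distribution by $2(1-t)^n$. The remaining entries come in blocks of $\binom nkW^k$ equal values, with $k\ge1$. Up to relabeling, the new distribution is therefore $u_W\otimes r$ for some $r$. Its value of $H$ is at least $\ln W$, and so

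$$G(nh_W)\ge G(\ln W)-\tfrac14G(n\ln(W+1))=[\tfrac34-o(1)]\,G(\ln W).\tag{15}$$

As $G$ is unbounded, Eq. (15) forces $h_W\to\infty$. Then $G(nh_W)/G(h_W)\to1$, which contradicts Eqs. (14) and (15).

### c. Entropies that are not functions of the Shannon entropy

Assume that $G$ is unbounded and that $H[p]\ne h:=H_1[p]$ for some $p\in\Delta_W$. We prove that $g$ is roughly linear.

The first step adapts the typical-sequence argument used to characterize additive, asymptotically continuous quantities [17]. Choose $\eta>0$ with $H[p]\notin[h-2\eta,h+\eta]$. Call a sequence of $n$ states typical if its probability under $p^{\otimes n}$ lies in $[e^{-n(h+\eta)},e^{-n(h-\eta)}]$. By the law of large numbers, the typical sequences have total probability tending to one. There are at most $e^{n(h+\eta)}$ of them, and their probabilities take at most $(n+1)^W$ values.

Put $N=\lceil e^{n(h-2\eta)}\rceil$. For each of these values, discard at most $N-1$ sequences so that the number remaining is divisible by $N$. The probability lost is at most $(n+1)^We^{-n\eta}$. Discard the atypical sequences as well, renormalize, and call the result $p_n'$. Then $\|p_n'-p^{\otimes n}\|_1\to0$, and $p'_n$ has the form $u_N\otimes r$ up to relabeling. By Eq. (5),

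$$n(h-2\eta)\le H[p_n']\le n(h+\eta).\tag{16}$$

Thus there are constants $0\le a<b\le\ln W$ such that, of the two numbers $H[p^{\otimes n}]$ and $H[p_n']$, one is at most $an$ and the other is at least $bn$. Equation (11) gives

$$G(\ln M+bn)-G(\ln M+an)\le\varepsilon_n\,G(\ln M+n\ln W),\tag{17}$$

where $0<\varepsilon_n\to0$ and $\varepsilon_n$ does not depend on $M$.

For real $w\ge1$, put $n=\lceil(w+1)/(b-a)\rceil$. Fix an integer $C\ge2$ such that $n\ln W\le Cw$ for all $w\ge1$. For $v\ge Cw$, the integer $M=\lfloor e^{v-an}\rfloor$ is positive and satisfies $v-an-1\le\ln M\le v-an$. For large $w$, Eq. (17) therefore yields

$$G(v+w)-G(v)\le\varepsilon(w)\,G(v+Cw)\qquad(v\ge Cw),\tag{18}$$

with $\varepsilon(w)\to0$ as $w\to\infty$.

The second step shows that, because of Eq. (18), one substantial increase of $g$ over a long interval must repeat indefinitely. Fix $\theta>0$, and choose $w_\theta$ so that

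$$\ln\frac{1-e^{-\theta}}{\varepsilon(w)}\ge(C-1)\theta\qquad(w\ge w_\theta).$$

Call $[v,v+w]$ *$\theta$-rising* if $w\ge w_\theta$, $v\ge Cw$ and $g(v+w)-g(v)\ge\theta$. For such an interval, Eq. (18) gives $(1-e^{-\theta})G(v+w)\le\varepsilon(w)G(v+Cw)$, and hence

$$g(v+Cw)-g(v+w)\ge(C-1)\theta.\tag{19}$$

So one of the intervals $[v+jw,v+(j+1)w]$ with $1\le j\le C-1$ is again $\theta$-rising.

Suppose that a $\theta$-rising interval $[v,v+w]$ exists for some $\theta$. By iteration, every interval $[x,x+Cw]$ with $x\ge v$ contains one. Then $g(x+Cw)-g(x)\ge\theta$ for all $x\ge v$, and by subsection a the function $g$ is roughly linear.

If no such interval exists for any $\theta$, then taking $w=v/C$ shows that $G((1+1/C)v)/G(v)\to1$. By iteration and monotonicity, $G$ is slowly varying. Subsection b excludes this.

### d. Functions of the Shannon entropy

Let $H=H_1$ and $L=\ln W$. The Shannon entropy of $(1-t)u_1+tu_W$ lies in $[tL,tL+\ln2]$. Comparing this distribution with $u_1$ and with $u_W$, we get

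$$G(tL)\le\omega(2t)\,G(L),\qquad G(tL+\ln2)\ge[1-\omega(2-2t)]\,G(L).\tag{20}$$

For large $x$, we may choose $L\in[x/2,x]$ in the first inequality and $L\in[x,x+1]$ in the second. Thus, for each fixed $t\in(0,1)$ and all large $x$,

$$G\Big(\frac t2x\Big)\le\omega(2t)\,G(x),\qquad G\Big(\frac{1+t}2x\Big)\ge[1-\omega(2-2t)]\,G(x).\tag{21}$$

With $t$ small, the first inequality bounds the increments of $\ln G(e^x)$ over the length $\ln(2/t)$ away from zero. With $t$ close to $1$, the second gives uniform continuity. Hence (B) holds.

### e. Reduction to $e^H-1$

Let $g$ be roughly linear. We verify Eq. (10). Fix $\Lambda,\eta>0$. Covering intervals of length $\ell$ by intervals of length $\eta/2$, we find a $\theta>0$ and arbitrarily large $v$ such that $g(v)-g(v-\eta/2)\ge\theta$.

Suppose that $D[p]\le\Lambda$ and $D[p']>D[p]+\eta$. Take such a $v$ so large that some integer $M$ satisfies $v\le\ln M+H[p]\le v+\eta/2$. Then $\ln M+H[p']\le v-\eta/2$ and $\ln M+\ln W\le v+\Lambda+\eta$. Equations (11) and (7) give

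$$1-e^{-\theta}\le\omega(\|p-p'\|_1)\,e^{K(\Lambda+\eta+1)}.\tag{22}$$

So $\|p-p'\|_1$ is bounded below by a positive constant independent of $W$, $p$ and $p'$. This is Eq. (10).

For unbounded $G$, we have now obtained (B) if $H=H_1$ and (C) otherwise. The necessity in Theorem 1 follows.

### f. Mixtures of Rényi entropies

Let $H$ be given by Eq. (8). Write $D_\alpha$ for the quantity $D$ associated with $H_\alpha$, and read $\alpha/(\alpha-1)$ as $1$ at $\alpha=\infty$. As $W\to\infty$ with $t$ fixed,

$$H_\alpha[\pi_{t,W}]\to\begin{cases}\infty&(\alpha\le1)\\ \dfrac\alpha{\alpha-1}\ln\dfrac1{1-t}&(\alpha>1),\end{cases}\qquad D_\alpha[\pi_{t,W}]\to\begin{cases}\dfrac\alpha{1-\alpha}\ln\dfrac1t&(\alpha<1)\\ \infty&(\alpha\ge1).\end{cases}\tag{23}$$

Suppose that $1-e^{-H}$ is stable. Comparison with $u_1$ gives a small $t$ such that $H[\pi_{t,W}]\le1$ for all $W$. Fatou's lemma yields $\mu([0,1])=0$ and Eq. (9).

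Suppose that $e^H-1$ is stable. For large $W$, we have $\|\pi_{t,W}-u_{W+1}\|_1\le2(1-t)$. Equation (10) then gives a $t$ close to $1$ such that $D[\pi_{t,W}]\le1$ for all large $W$. Fatou's lemma yields $\mu([1,\infty])=0$ and Eq. (9). Finally, $H[(1-t,t)]\ge\mu(\{0\})\ln2$ for $0<t<1$, so continuity at $t=0$ forces $\mu(\{0\})=0$. This proves the necessity in Theorem 2.

## IV. STABILITY INSIDE THE THREE CLASSES

### a. The function $G$

Case (A) was treated in Sec. II. In the other two cases, fix $\varepsilon>0$, put $L=\ln W$, and label the distributions so that $H[p']\le H[p]$.

In case (B), Eq. (7) provides a $z_0>0$ with $G(z_0L)\le\varepsilon G(L)$ for all large $L$. If $H[p]\le z_0L$, both entropies lie in $[0,\varepsilon G(L)]$. Otherwise we use Lesche's theorem [2], which says that $|H_1[p]-H_1[p']|/L\to0$ as $\|p-p'\|_1\to0$, uniformly in $W$, $p$ and $p'$. It makes $H[p']/H[p]$ uniformly close to $1$. For large $L$, uniform continuity of $\ln G(e^x)$ then gives $S[p']\ge(1-\varepsilon)S[p]$.

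In case (C), choose $\Lambda$ with $G(L-\Lambda)\le\varepsilon G(L)$ for all large $L$. Choose $\eta\in(0,1)$ with $G(x-\eta)\ge(1-\varepsilon)G(x)$ for $x\ge2$, and take $\delta$ from Eq. (10). If $D[p]>\Lambda$, both entropies lie in $[0,\varepsilon G(L)]$. Otherwise $H[p']\ge H[p]-\eta$, so $S[p']\ge(1-\varepsilon)S[p]$ once $L\ge\Lambda+2$.

In every case $|S[p]-S[p']|\le\varepsilon G(L)$. Theorem 1 is proved.

### b. Mixtures of orders above one

Assume $\mu((1,\infty])=1$ and Eq. (9). Then $J=\int\frac\alpha{\alpha-1}\,d\mu$ is finite. For $\alpha>1$, we have $H_\alpha[p]=-\frac\alpha{\alpha-1}\ln\|p\|_\alpha$ and

$$\|p\|_\alpha\ge e^{-H_\infty[p]}\ge e^{-H[p]},\qquad\big|\|p\|_\alpha-\|p'\|_\alpha\big|\le\|p-p'\|_1.$$

It follows that

$$|H[p]-H[p']|\le J\,\|p-p'\|_1\max\{e^{H[p]},e^{H[p']}\}.\tag{24}$$

Along the segment $p_t=(1-t)p+tp'$, the function $H[p_t]$ is thus Lipschitz. Its derivative is bounded in absolute value by $J\|p-p'\|_1e^{H[p_t]}$ almost everywhere. Integration gives

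$$\big|e^{-H[p]}-e^{-H[p']}\big|\le J\,\|p-p'\|_1.\tag{25}$$

Hence $1-e^{-H}$ is stable.

### c. Mixtures of orders below one

Assume $\mu((0,1))=1$ and Eq. (9). For $0<\alpha<1$, put

$$Z_\alpha[p]=W^{\alpha-1}\sum_ip_i^\alpha=e^{-(1-\alpha)D_\alpha[p]}\le1.$$

If $\|p-p'\|_1\le\delta$, subadditivity and concavity of $x^\alpha$ give

$$|Z_\alpha[p]-Z_\alpha[p']|\le W^{\alpha-1}\sum_i|p_i-p_i'|^\alpha\le\delta^\alpha.\tag{26}$$

The function $k(\alpha)=-\ln Z_\alpha[p]$ is nonnegative and concave on $(0,1)$. Therefore $k(\beta)\ge(\beta/\alpha)k(\alpha)$ for $\beta\le\alpha$, and $k(\beta)\ge\frac{1-\beta}{1-\alpha}k(\alpha)$ for $\beta\ge\alpha$. For every distribution, then,

$$k(\alpha)\le\frac{k(\beta)}{\min\{\beta,1-\beta\}}\qquad(0<\alpha,\beta<1).\tag{27}$$

Fix $\gamma\in(0,1/2)$ with $\mu([\gamma,1-\gamma])\ge1/2$. If $D[p]\le\Lambda$, some $\beta\in[\gamma,1-\gamma]$ has $D_\beta[p]\le2\Lambda$. By Eq. (27),

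$$Z_\alpha[p]\ge\zeta:=e^{-2\Lambda/\gamma}\qquad(0<\alpha<1).$$

For $\delta\le\zeta^2/4$, Eq. (26) gives $Z_{1/2}[p']\ge\zeta/2$. Applying Eq. (27) to $p'$ with $\beta=1/2$, we get $Z_\alpha[p']\ge\zeta^2/4$ for all $\alpha\in(0,1)$. Consequently,

$$|D[p]-D[p']|\le\frac4{\zeta^2}\int_{(0,1)}\frac{\delta^\alpha}{1-\alpha}\,d\mu(\alpha).\tag{28}$$

The right side does not depend on $W$, and it tends to zero with $\delta$ by dominated convergence. This proves Eq. (10) and completes the proof of Theorem 2.

Equations (25) and (28) also show that these mixtures are continuous on each $\Delta_W$. Thus every pair $(G,\mu)$ allowed by Theorems 1 and 2 does define a stable composable entropy.

## V. ENTROPIES WITH $q$-EXPONENTIAL MAXIMIZERS

We first check that $H_q$ has $q$-exponential maximizers. If $p$ is strictly positive and has the form (1), then $p_i^{1-q}$ is an affine function of $Q_i$. Any $r$ with the same escort mean of $Q$ therefore satisfies

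$$\sum_ir_i^q=\Big(\sum_ip_i^q\Big)\sum_ir_i^qp_i^{1-q}.\tag{29}$$

By Hölder's inequality, the last sum is at most $1$ for $q<1$ and at least $1$ for $q>1$. In both cases $H_q[r]\le H_q[p]$.

Conversely, let $S=G(H)$ have $q$-exponential maximizers. The escort map $p\mapsto P$ is a homeomorphism of $\Delta_W$. Put $\tilde H(P)=H[p]$ and $F(P)=\pm\sum_iP_i^{1/q}$, with the sign that makes $F$ strictly convex. Since $H_q[p]=\frac q{q-1}\ln|F(P)|$, the level sets of $F$ are those of $H_q$.

Every strictly positive $p$ has the form (1), with $\lambda=1$ and $Q_i=(1-p_i^{1-q})/(1-q)$. Moreover, $\partial F/\partial P_i$ is proportional to $p_i^{1-q}$. For interior $P$ and any $R\in\Delta_W$, the hypothesis thus gives

$$\nabla F(P)\cdot(R-P)=0\quad\Longrightarrow\quad\tilde H(R)\le\tilde H(P).\tag{30}$$

We now use a polygon argument of the kind familiar from revealed-preference theory [18]. Let $X$ be a smooth local vector field in the open simplex, tangent to the level sets of $F$. By Eq. (30), $\tilde H$ does not increase from one vertex of an Euler polygon for $X$ to the next. The polygons converge to the integral curves and $\tilde H$ is continuous, so $\tilde H$ does not increase along these curves. The same holds for $-X$, so $\tilde H$ is constant along them. The only critical point of $F$ in the open simplex is $u_W$. Near any other point, we can use $F$ as one coordinate and apply the argument to the remaining coordinate fields. Hence $\tilde H$ is locally constant on each level set in the open simplex.

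Take an interior $P\ne u_W$. By symmetry, assume that $P_1$ is its largest entry. Then $\partial F/\partial P_1$ is the largest partial derivative at $P$, so $F$ increases strictly along the segment $[P,u_1]$. It also increases strictly along rays from $u_W$. For each $Y\in[P,u_1]$, the segment $[u_W,Y]$ therefore meets the level set of $P$ at exactly one point. This point is interior and depends continuously on $Y$. It joins $P$, within the level set, to the segment $[u_W,u_1]$, on which $F$ is strictly monotone.

It follows that $H=\psi_W(H_q)$ for a continuous function $\psi_W$ on $[0,\ln W]$, first in the interior and then on all of $\Delta_W$ by continuity. Adding null states shows that the $\psi_W$ are restrictions of one continuous function $\psi$ on $[0,\infty)$. By Eq. (5), $\psi$ is additive and $\psi(\ln2)=\ln2$. Hence $H=H_q$. The stability assertions of Theorem 3 now follow from Theorems 1 and 2, with $\mu$ the point mass at $q$.

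As an application, impose the law (3). Then $G(x)=(e^{\kappa\tau x}-1)/\tau$ for some $\kappa>0$, with $G(x)=\kappa x$ when $\tau=0$. By Theorem 3, the stable composable entropies with this law and with $q$-exponential maximizers are exactly

$$S[p]=\frac1\tau\Big[\Big(\sum_ip_i^q\Big)^s-1\Big],\qquad s>0,\quad\tau(1-q)>0.\tag{31}$$

The Tsallis entropy has $s=1$ and $\tau=1-q$. The Rényi entropy ($\tau=0$) and the normalized Tsallis entropy ($\tau=q-1$) violate the sign condition.

## VI. CONCLUSION

For entropies with properties 1–3, Lesche's criterion permits three regimes and no others. They are represented by the Tsallis entropies with $q>1$, $q=1$ and $q<1$. Stability does not single out the Tsallis entropy. If one also requires $q$-exponential maximizers and the law (3), the remaining freedom is exactly the unit of entropy and the exponent $s$ in Eq. (31).

Theorems 1 and 3 do not assume Schur concavity, but the explicit list in terms of $\mu$ needs it. For example, take $e^{-H[p]}=\sum_ip_i^3/\sum_ip_i^2$. This ratio lies in $[1/W,1]$, and its partial derivatives are bounded by $3$ in absolute value. So $1-e^{-H}$ is a stable composable entropy of class (A). It equals $7/12$ at $\pi_{1/2,2}$ and tends to $1/2$ along the more mixed distributions $\pi_{1/2,W}$, so it is not Schur concave. We have not obtained an explicit description of all such members of classes (A) and (C).
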